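\documentclass[10pt,journal]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\wt}{\tilde{\mathbf{w}}}
\newcommand{\muB}{\mu_{\text{B}}}
\newcommand{\xb}{x_{\text{b,min}}}

\begin{document}

\title{A Short Proof of Block-Sparsity Pattern Recovery from Noisy
Observations via Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit the theorem of Fang and Li which guarantees that block
orthogonal matching pursuit finds the nonzero blocks of a signal
observed in noise. We prove it by one chain of four inequalities,
written at the first iteration that goes wrong. The proof is
self-contained and involves no estimate of an inverse, a projection
or a mixed matrix norm. It applies the largest-coefficient idea of
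Donoho, Elad and Temlyakov to the difference between the current
estimate and the least squares fit on the true support. The condition
it requires is weaker than that of Fang and Li, and an example shows
that the resulting noise threshold is the best possible.
\end{abstract}

\section{Introduction}
In compressed sensing and in variable selection, one often wishes to
locate the nonzero entries of a sparse vector from a few noisy linear
measurements. Orthogonal matching pursuit (OMP) does this greedily,
and its analysis in terms of coherence has mainly followed two routes.
Tropp \cite{Tropp04} bounded the ratio of the best incorrect
correlation to the best correct one through the pseudo-inverse of the
correct columns. Donoho, Elad and Temlyakov \cite{DonohoElad06}
instead compared the incorrect columns with the column carrying the
largest coefficient. Their technique was taken to Gaussian noise in
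\cite{BenHaimEldarElad10} and refined in \cite{Amiraz19}. A short
proof for the noiseless case appears in \cite{WangShim11}, and
guarantees for highly coherent dictionaries were recently given in
\cite{Makurin26}.

This paper concerns signals whose nonzero entries are grouped in known
blocks. Eldar, Kuppinger and B\"olcskei \cite{EldarKuppinger10}
analyzed the block version of OMP (BOMP) without noise. Fang and Li
\cite[Theorem 1]{FangLi11} extended this guarantee to noisy
measurements along the first route. Ben-Haim and Eldar
\cite{BenHaimEldar11} obtained a noisy guarantee along the second
route, but it pays for the noise twice and does not contain the
theorem of Fang and Li. Other results \cite{WenZhou16,LiWen18} assume
a restricted isometry property instead of a coherence bound. Here we
show that the largest-coefficient idea, combined with the orthogonal
decomposition in which the theorem of Fang and Li is stated, reduces
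the whole proof of that theorem to a few lines. The same lines give
the optimal noise threshold, from which the support recovery condition
of \cite[Theorem 2]{BenHaimEldar11} also follows.

\section{Problem Formulation}
We adopt the model and notation of \cite{FangLi11}. The observation is
\begin{align}
\mathbf{y}=\A\mathbf{x}+\mathbf{w}
=\sum_{l=1}^{L}\A_l\mathbf{x}_l+\mathbf{w}
\end{align}
where $\A=[\A_1\ \ldots\ \A_L]\in\mathbb{R}^{m\times n}$ has unit-norm
columns, $\A_l\in\mathbb{R}^{m\times d}$,
$\mathbf{x}_l\in\mathbb{R}^d$, and $\mathbf{w}$ is arbitrary. The
block-sparsity pattern is
$I_1\triangleq\{l:\mathbf{x}_l\neq\mathbf{0}\}$, and $K\geq1$ is its
size. The further assumptions of \cite{FangLi11}, that $m<n$ and that
$d$ divides $m$, will not be needed.

The block-coherence \cite{EldarKuppinger10} is
$\muB\triangleq\max_{i\neq l}\rho(\A_i^T\A_l)/d$, with $\rho$ the
spectral norm. The sub-coherence $\nu$ is the largest absolute inner
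product of two different columns in the same block ($\nu=0$ if $d=1$).
We abbreviate
\begin{align}
\alpha\triangleq1-(d-1)\nu,\qquad\beta\triangleq d\muB .
\end{align}
For all $\mathbf{v}\in\mathbb{R}^d$ and $i\neq l$,
\begin{align}
\|\A_l^T\A_l\mathbf{v}\|_2\geq\alpha\|\mathbf{v}\|_2,\quad
\|\A_i^T\A_l\mathbf{v}\|_2\leq\beta\|\mathbf{v}\|_2 .
\label{coherence}
\end{align}
The second bound is the definition of $\muB$. The first is the usual
Gershgorin bound. It follows from
$\|\A_l\mathbf{v}\|_2^2\leq\|\mathbf{v}\|_2\|\A_l^T\A_l\mathbf{v}\|_2$
and
\begin{align}
\big|\|\A_l\mathbf{v}\|_2^2-\|\mathbf{v}\|_2^2\big|
\leq\nu\sum_{a\neq b}|v_av_b|\leq(d-1)\nu\|\mathbf{v}\|_2^2 .
\label{gershgorin}
\end{align}

\emph{BOMP Algorithm:}
\begin{enumerate}
\item Start from $S_0=\varnothing$,
$\hat{\mathbf{x}}^{(0)}=\mathbf{0}$, $\mathbf{r}_0=\mathbf{y}$ and
$t=1$.
\item Select any index $i_t$ that maximizes
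$\|\A_i^T\mathbf{r}_{t-1}\|_2$ over $1\leq i\leq L$, and put
$S_t=S_{t-1}\cup\{i_t\}$.
\item Let $\hat{\mathbf{x}}^{(t)}$ minimize
$\|\mathbf{y}-\A\mathbf{z}\|_2$ among the vectors $\mathbf{z}$ whose
blocks vanish outside $S_t$, and put
$\mathbf{r}_t=\mathbf{y}-\A\hat{\mathbf{x}}^{(t)}$.
\item Stop if $\|\mathbf{r}_t\|_2<\epsilon$. Otherwise increase $t$
and repeat from Step 2.
\end{enumerate}
The normal equations of Step 3 state that
$\A_l^T\mathbf{r}_t=\mathbf{0}$ for $l\in S_t$.

\section{Block-Sparsity Pattern Recovery Analysis}
The theorem of Fang and Li is expressed through the least squares fit
of $\mathbf{y}$ on the true blocks. Let $\A_{\text{nz}}$ and
$\mathbf{x}_{\text{nz}}$ collect the blocks indexed by $I_1$. Let
$\xt$ equal $\mathbf{x}_{\text{nz}}+\A_{\text{nz}}^{\dag}\mathbf{w}$
on these blocks and zero on the others, where $^{\dag}$ denotes the
pseudo-inverse, and let
$\wt\triangleq\mathbf{w}-\A_{\text{nz}}\A_{\text{nz}}^{\dag}\mathbf{w}$.
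Then
\begin{align}
\mathbf{y}=\sum_{l\in I_1}\A_l\xt_l+\wt,\qquad
\A_l^T\wt=\mathbf{0}\quad(l\in I_1).
\label{model}
\end{align}
The noise level and the signal level are measured by
\begin{align}
\omega\triangleq\max_l\|\A_l^T\wt\|_2,\qquad
\xb\triangleq\min_{l\in I_1}\|\xt_l\|_2 .
\end{align}
With the notation
\begin{align}
\Delta\triangleq\alpha-(2K-1)\beta=1-(d-1)\nu-(2K-1)d\muB
\end{align}
the hypotheses of \cite[Theorem 1]{FangLi11} read
\begin{align}
\text{(i)}&\quad\Delta>0\nonumber\\
\text{(ii)}&\quad
\frac{\Delta^2}{1-(d-1)\nu-(K-1)d\muB}>\frac{\omega}{\xb}.
\label{FL}
\end{align}

Our argument looks at the largest block of
$\xt-\hat{\mathbf{x}}^{(k)}$ after $k$ correct iterations. As long as
a true block is missing, its norm is at least $\xb$. A mistake at the
next iteration, however, forces its norm to be at most
$\omega/\Delta$. This leads to the following result.

\begin{theorem}\label{theorem1}
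Suppose that
\begin{align}
\Delta\,\xb>\omega
\label{condition}
\end{align}
which is the case whenever (\ref{FL}) holds. Then each of the first
$K$ iterations of BOMP selects a new index from $I_1$, however ties
are broken. In particular, if $\epsilon$ makes the algorithm stop
after iteration $K$, its output is $S_K=I_1$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

Theorem \ref{theorem1} contains the theorem of Fang and Li, and
enlarges the admissible range of $\omega/\xb$ by the factor
$1+K\beta/\Delta$. For $\mathbf{w}=\mathbf{0}$ it gives the condition
$\Delta>0$ of \cite{EldarKuppinger10}. The next statement, which plays
no part in the proof, shows that the range cannot be enlarged again.

\begin{proposition}\label{prop1}
Let $K,d\geq1$, $\muB>0$ and $\nu\geq0$ (with $\nu=0$ if $d=1$)
satisfy $\Delta>0$, and let $c\geq\Delta$. There is an instance with
exactly these parameters, with $m=n-d$, $\xb=1$ and $\omega=c$, in
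which the first iteration of BOMP can select an index outside $I_1$.
If $c>\Delta$, it must do so.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

\section{Discussions}
We first compare our proof with that of \cite{FangLi11}, the only
earlier proof of the full theorem that we know. There the selection
ratio is split into a signal term and a noise term. The signal term is
controlled by a bound, imported from \cite{EldarKuppinger10}, on a
mixed matrix norm involving $\A_{\text{nz}}^{\dag}$. The noise term
requires a lower bound on the correlations of the projected signal,
and a second appendix is spent on the effect of the projection. All of
these steps disappear here. The reason is that the projection changes
only the coefficients of blocks already selected. Since we take the
largest of all $K$ coefficient blocks, selected or not, we never need
to know what those changes are.

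That device is not ours. It goes back to \cite{DonohoElad06}, and was
used for blocks by Ben-Haim and Eldar, whose work is the closest to
the present one. With
$x_{*}\triangleq\min_{l\in I_1}\|\mathbf{x}_l\|_2$, they prove
\cite[Theorem 2]{BenHaimEldar11} that BOMP finds $I_1$ if
\begin{align}
\Delta\,x_{*}>2\sqrt{1+(d-1)\nu}\,\|\mathbf{w}\|_2 .
\label{BE}
\end{align}
This does not imply the theorem of Fang and Li. Even when applied to
the pair $(\xt,\wt)$, it demands $\omega/\xb<\Delta/2$ by
(\ref{gershgorin}), whereas (\ref{FL}) allows larger ratios as soon as
$K\beta<\Delta$. The factor two arises because noise may both lower a
correct correlation and raise an incorrect one. By (\ref{model}),
$\wt$ can only do the latter. For $d=1$ and Gaussian noise, the two
effects are tracked separately in \cite[Lemma 2]{Amiraz19}. The
estimates in that proof would give the scalar case of
(\ref{condition}) if they were applied to (\ref{model}), although this
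is not done there.

Proofs along this second route consist of a selection lemma with two
noise estimates, an induction over the iterations, and the observation
that no index is chosen twice. Appendix \ref{appA} condenses them. It
has a single noise term, and one chain of inequalities excludes both
an incorrect index and a repeated index, at the first iteration and at
all later ones.

Finally, the condition (\ref{BE}) is itself a special case of
(\ref{condition}). Assume (\ref{BE}), so that $\Delta>0$. Put
$\tau\triangleq\max_l\|\A_l^T\mathbf{w}\|_2$ and
$\mathbf{h}\triangleq\xt-\mathbf{x}$, and let $\mathbf{h}_q$,
$q\in I_1$, be a largest block of $\mathbf{h}$, with norm $H$. We have
$\mathbf{w}=\sum_{l\in I_1}\A_l\mathbf{h}_l+\wt$. Multiplying by
$\A_q^T$ gives $\alpha H\leq\tau+(K-1)\beta H$, that is,
$(\Delta+K\beta)H\leq\tau$. Multiplying by $\A_j^T$ for $j\notin I_1$
gives $\omega\leq\tau+K\beta H$. Since $\xb\geq x_{*}-H$,
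\begin{align}
\Delta\,\xb-\omega\geq\Delta\,x_{*}-\tau-(\Delta+K\beta)H
\geq\Delta\,x_{*}-2\tau .
\end{align}
The right-hand side is positive, because (\ref{gershgorin}) gives
$\tau\leq\sqrt{1+(d-1)\nu}\,\|\mathbf{w}\|_2$.

\section{Numerical Results}
Table \ref{table1} evaluates the two thresholds on $\omega/\xb$ for
$d=4$, $\nu=0$ and $\muB=0.01$, in which case $\Delta>0$ for
$K\leq12$. The entries come from the formulas, not from simulation.
The thresholds are close for small $K$ and differ by a factor of seven
at $K=12$. By Proposition \ref{prop1}, the last row is the exact
worst-case threshold.

\begin{table}[!h]
\centering
\caption{Recovery is guaranteed when $\omega/\xb$ is below the value
shown}
\label{table1}
\begin{tabular}{lcccc}
\hline
$K$ & 1 & 4 & 8 & 12\\
\hline
Condition (\ref{FL}) & 0.922 & 0.589 & 0.222 & 0.011\\
Condition (\ref{condition}) & 0.960 & 0.720 & 0.400 & 0.080\\
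\hline
\end{tabular}
\end{table}

\section{Conclusion}
We gave a short proof of the recovery guarantee of Fang and Li for
BOMP. Once the residual is expanded around the least squares fit on
the true blocks, the guarantee follows from the triangle inequality
and the selection rule. The argument needs only
$\Delta\,\xb>\omega$, and no larger threshold on $\omega/\xb$ is
valid in terms of $K$, $d$, $\nu$ and $\muB$ alone.

\appendices

\section{Proof of Theorem \ref{theorem1}}\label{appA}
The denominator on the left of (ii) equals $\Delta+K\beta\geq\Delta$,
so (\ref{FL}) implies (\ref{condition}).

Assume (\ref{condition}), which forces $\Delta>0$. Suppose that
iteration $k+1\leq K$ is the first whose selected index $j$ is not a
new element of $I_1$. Then $S_k$ is a proper subset of $I_1$. With
$\mathbf{e}\triangleq\xt-\hat{\mathbf{x}}^{(k)}$, (\ref{model}) gives
\begin{align}
\mathbf{r}_k=\sum_{l\in I_1}\A_l\mathbf{e}_l+\wt .
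\label{residual}
\end{align}
Let $\mathbf{e}_q$, $q\in I_1$, be a block of largest norm $M$. Since
$\mathbf{e}_l=\xt_l$ for $l\in I_1\setminus S_k$, we have $M\geq\xb$.
By (\ref{coherence}) and the triangle inequality,
\begin{align}
\alpha M\leq\|\A_q^T\A_q\mathbf{e}_q\|_2
&\stackrel{(a)}{\leq}\|\A_q^T\mathbf{r}_k\|_2+(K-1)\beta M\nonumber\\
&\stackrel{(b)}{\leq}\|\A_j^T\mathbf{r}_k\|_2+(K-1)\beta M\nonumber\\
&\stackrel{(c)}{\leq}\omega+K\beta M+(K-1)\beta M .
\end{align}
For $(a)$, multiply (\ref{residual}) by $\A_q^T$ and use
$\A_q^T\wt=\mathbf{0}$. Step $(b)$ is the selection rule. For $(c)$,
multiply (\ref{residual}) by $\A_j^T$ if $j\notin I_1$; otherwise
$j\in S_k$ and $\A_j^T\mathbf{r}_k=\mathbf{0}$. Hence
$\omega\geq\Delta M\geq\Delta\,\xb$, contradicting (\ref{condition}).
\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop1}}\label{appB}
We use Gram matrices with constant negative off-diagonal entries, as
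in the scalar examples of \cite{CaiWangXu10,WangShim11,Amiraz19}. The
$d\times d$ matrix
$\mathbf{D}\triangleq(1+\nu)\mathbf{I}-\nu\mathbf{1}\mathbf{1}^T$ has
smallest eigenvalue $\alpha$, with unit eigenvector
$\mathbf{u}\triangleq\mathbf{1}/\sqrt{d}$. The matrix
$\mathbf{C}_p\triangleq\mathbf{1}\mathbf{1}^T-\mathbf{I}$ of order
$p+1$ has largest eigenvalue $p$. Fix an integer $N\geq\alpha/\beta$
and define
\begin{align}
\mathbf{B}&\triangleq\operatorname{diag}\Big(\beta\mathbf{C}_K,
\frac{\alpha}{N}\mathbf{C}_N,\ldots,\frac{\alpha}{N}\mathbf{C}_N\Big)
\nonumber\\
\mathbf{G}&\triangleq\mathbf{I}_L\otimes\mathbf{D}
-\mathbf{B}\otimes\mathbf{I}_d
\end{align}
where $\mathbf{C}_N$ occurs $d$ times and $L$ is the order of
$\mathbf{B}$. These $d$ copies serve only to make $m<n$.

Since $\Delta>0$ gives $K\beta<\alpha$, the largest eigenvalue of
$\mathbf{B}$ is $\alpha$, with multiplicity $d$. The eigenvalues of
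$\mathbf{G}$ are the differences between those of $\mathbf{D}$ and
those of $\mathbf{B}$. Thus $\mathbf{G}$ is positive semidefinite with
nullity at least $d$, and $\mathbf{G}=\A^T\A$ for some
$\A\in\mathbb{R}^{(L-1)d\times Ld}$. We have $\A_l^T\A_l=\mathbf{D}$
and $\A_i^T\A_l=-B_{il}\mathbf{I}_d$ for $i\neq l$. Therefore $\A$ has
unit-norm columns, sub-coherence $\nu$ and block-coherence
$\beta/d=\muB$.

The columns of the first $K+1$ blocks are linearly independent, as
their Gram matrix has smallest eigenvalue $\alpha-K\beta>0$, and they
are orthogonal to all other columns. Their span therefore contains a
vector $\mathbf{w}$ with $\A_{K+1}^T\mathbf{w}=-c\,\mathbf{u}$ and
$\A_l^T\mathbf{w}=\mathbf{0}$ for $l\neq K+1$. Take
$\mathbf{x}_l=\mathbf{u}$ for $l\leq K$ and $\mathbf{x}_l=\mathbf{0}$
otherwise. Then $\xt=\mathbf{x}$ and $\wt=\mathbf{w}$, so $\xb=1$ and
$\omega=c$. Moreover,
\begin{align}
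\A_l^T\mathbf{y}=
\begin{cases}
(\Delta+K\beta)\mathbf{u}, & l\leq K\\
-(c+K\beta)\mathbf{u}, & l=K+1\\
\mathbf{0}, & l>K+1.
\end{cases}
\end{align}
The index $K+1\notin I_1$ thus maximizes $\|\A_l^T\mathbf{y}\|_2$ when
$c\geq\Delta$, and is the only maximizer when $c>\Delta$.
\hfill$\blacksquare$

\end{document}
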